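# Sharp Limits of MMD-Based Mini-Batch Selection under Assignment Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mini-batch selection by maximum mean discrepancy (MMD) splits $n=mb$ samples into $m$ batches of size $b$, each close to the whole training set. It has been posed both as one quadratic program with assignment constraints and as a sequence of single-batch problems. We determine which batch discrepancies can be attained simultaneously, for the Gaussian kernel and independent samples on the sphere $\mathbb S^d$, with $d$ and $m$ fixed. Say that a batch has level $h$ if its squared MMD is at most $\exp(-c_d(hb)^{1/(d+1)}(\log b)^{d/(d+1)})$, where $c_d$ is an explicit constant. The attainable levels form a polymatroid: any $q<m$ of them add up to at most $m\log m-(m-q)\log(m-q)$, and there is no other restriction. This gives the logarithm of the optimal value with its leading constant. It also shows that, for $m\ge3$, choosing the best single batch first makes the whole partition worse by a stretched-exponential factor.

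**Key words.** maximum mean discrepancy; assignment constraints; mini-batch selection; discrepancy; polymatroid

**MSC codes.** 90C27, 60C05, 11K38, 46E22

## 1. Introduction

This paper studies the mini-batch selection problem
$$
\mathrm{OPT}=\min_{X\in\mathcal F_1}\frac1m\sum_{j=1}^m M_j(X),\qquad
M_j(X)=\Big\|\frac1b\sum_{i=1}^n\Big(X_{ij}-\frac1m\Big)\phi(x_i)\Big\|_{\mathcal H}^2, \tag{1.1}
$$
where $\mathcal F_1=\{X\in\{0,1\}^{n\times m}: X\mathbf 1_m=\mathbf 1_n,\ X^\top\mathbf 1_n=b\mathbf 1_m\}$. Here $\phi$ is the feature map of the Gaussian kernel $\exp(-\kappa\|x-y\|^2/2)$, so $M_j$ is the squared MMD between batch $j$ and the training set.

Xie, Gu and Liu [21] introduced (1.1) as an application of their $\ell_{1/2}$-regularized model. They compared it numerically with the rule of Banerjee and Chakraborty [2], which selects one batch at a time, and found the joint model better. The convex relaxation cannot explain this, since it has value zero at the matrix with all entries $1/m$. We therefore ask how the batches compete with each other. Which vectors $(M_1,\dots,M_m)$ are attainable, and does a best batch belong to a best partition?

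We answer these questions for normalized data. Throughout, $x_1,\dots,x_n$ are independent points of $\mathbb S^d\subset\mathbb R^{d+1}$. They have a density $\rho$ with respect to the uniform probability measure $\sigma$, and $0<\rho_0\le\rho\le\rho_1<\infty$. The parameters $d\ge1$, $m\ge2$, $\kappa>0$ and $\rho$ are fixed, and $b\to\infty$. Define
$$
L(h)=\Big(\frac{(d+1)!}{(d+1)^d}\,hb\Big)^{\frac1{d+1}}(\log b)^{\frac d{d+1}},\qquad
F(q)=m\log m-(m-q)\log(m-q).
$$
The function $F$ is increasing and strictly concave on $[0,m-1]$. Theorem 5.5 shows that the bounds $M_j\le e^{-L(h_j)}$, $j<m$, can be met together when
$$
\sum_{j\in I}h_j<F(|I|)\quad\text{for every nonempty } I\subset\{1,\dots,m-1\}, \tag{1.2}
$$
and cannot be met when one of these inequalities is strictly reversed. The last batch is controlled by the others, because the $m$ vectors in (1.1) sum to zero.

Earlier work falls into two groups. For arbitrary bounded data, kernel thinning [7] and its low-rank analysis by Carrell et al. [5] give one subset with squared Gaussian MMD of order $b^{-2}$, up to logarithms. For random data, much smaller discrepancies are known in finite dimensions. Karmarkar et al. [10] treated numbers, Costello [6] treated vectors of fixed dimension, and Turner et al. [20] treated Gaussian vectors of growing dimension. The closest formulation to (1.1) is the kernel allocation of Kallus [9], who obtained a rate $2^{-\Omega(n)}$ for finite-dimensional function spaces. Luo and Xu [13] balance independent fractional Brownian paths in the uniform norm. These results do not give the optimal value for a kernel of infinite rank, or the trade-off between batches.

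The form of (1.2) has a simple explanation. A given batch reaches level $h$ with probability about $e^{-hb}$, and $q$ batches can be chosen in about $e^{bF(q)}$ ways. The resulting region resembles the capacity region of a multiple-access channel [19]. The difficulty is existence. All features of a sample are functions of one point of $\mathbb S^d$, and their number grows as a power of $b$. Our second moment estimate therefore loses a factor $e^{o(b)}$ and controls only high frequencies. We control the remaining frequencies with a reserve of $o(n)$ samples, in the spirit of the absorbing method [17].

The contributions are as follows.

1. We determine the attainable region, and deduce that $\log(1/\mathrm{OPT})\sim L\big(\frac{m\log m}{m-1}\big)$ in probability. Neither the bandwidth nor the density enters the leading term.
2. We separate joint from sequential selection. For $m\ge3$, a partition containing a best single batch reaches at most level $\frac{(m-1)\log(m-1)}{m-2}$ in the objective. Both methods operate on the same scale $b^{1/(d+1)}(\log b)^{d/(d+1)}$, so the comparison requires the sharp constant.
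3. We prove that fractional assignments can be rounded with exponentially small error. The main tool is a Prékopa–Leindler comparison of the terms of a Fourier integral, which needs no local limit theorem.

Section 2 collects analytic tools. Section 3 reduces (1.1) to finite dimensions and proves the impossibility result. Section 4 gives the rounding procedure. Section 5 proves attainability and compares the two selection methods. Section 6 concludes.

## 2. Mathematical Preliminaries

The constants $c,C>0$ may depend on the fixed parameters but not on $b$, which is always assumed large. "With high probability" (w.h.p.) means with probability tending to one. We write $[\![v]\!]=\operatorname{dist}(v,\mathbb Z)$. Measures on circles are normalized.

Let $H_l$ be the space of spherical harmonics of degree $l$, so that $\dim H_l\sim2l^{d-1}/(d-1)!$. Put $V_r=H_1\oplus\dots\oplus H_r$, with the $L^2(\sigma)$ norm $\|\cdot\|$. The addition formula gives $\|P\|_\infty\le(\dim V_r)^{1/2}\|P\|$ on $V_r$.

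The Gaussian kernel acts on $H_l$ by an eigenvalue $\lambda_l$ proportional to the Bessel value $I_{l+(d-1)/2}(\kappa)$; see [15]. Hence $\lambda_l$ decreases and
$$
\log(1/\lambda_l)=l\log l+O(l). \tag{2.1}
$$

A polynomial of degree at most $r$ restricts to a trigonometric polynomial $T$ of degree at most $r$ on every circle. Bernstein's inequality states that $\|T'\|_\infty\le r\|T\|_\infty$. It holds more generally for bounded functions on $\mathbb R$ with spectrum in $[-r,r]$. We also use three published results.

**Theorem 2.1 (Remez inequalities [4, 16]).** *Let $T\neq0$ be a real trigonometric polynomial of degree at most $r$. If $|T|\le1$ outside a set of measure $\nu\le1/4$, then $\|T\|_\infty\le e^{Cr\nu}$. For $0<y<1$, the set $\{|T|\le y\|T\|_\infty\}$ has measure at most $Cy^{1/(2r)}$.*

The second statement also holds for polynomials on $\mathbb S^d$. To see this, use polar coordinates centered at a point where the absolute value is largest.

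**Theorem 2.2 (Prékopa–Leindler; see [8]).** *If nonnegative integrable functions on a Euclidean space satisfy $f_0(\frac{x+y}2)^2\ge f_1(x)f_2(y)$ for all $x,y$, then $(\int f_0)^2\ge\int f_1\int f_2$.*

**Theorem 2.3 (Matrix Chernoff bound [18]).** *Let $a_1,\dots,a_N$ be independent copies of $a\in\mathbb R^D$, where $\|a\|^2\le CD$ and $\Sigma=\mathbb E\,aa^\top\succeq cI$. Then $\frac12\Sigma\preceq\frac1N\sum a_ia_i^\top\preceq2\Sigma$ with probability at least $1-2De^{-c'N/D}$, where $c'>0$ depends only on $c$ and $C$.*

The next two propositions limit how close a nonconstant polynomial can stay to the integers.

**Proposition 2.4 (Nearly integer polynomials).** *Let $T$ be a real trigonometric polynomial of degree at most $r$, and let $\nu$ be the mean of $[\![T]\!]^2$.*

1. *If $\nu\le1/1200$, then $\|T'\|_\infty\le Cre^{Cr\nu}$.*
2. *For each $\eta\in(0,1)$ there is $c_\eta>0$ such that $r\nu\le c_\eta$ implies $\max T-\min T<\eta/2$.*

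*Proof.* Let $u=\|T'\|_\infty>0$ and $\tau_0=1/(5\sqrt{ru})$. By Bernstein's inequality,
$$
|T(\theta+\tau)-T(\theta)-\tau T'(\theta)|\le1/50\qquad(0\le\tau\le\tau_0).
$$
If $|T'(\theta)|\ge1/\tau_0$, then $[\![\tau T'(\theta)]\!]\ge1/4$ for at least a third of these $\tau$. For such $\tau$ we have $[\![T(\theta+\tau)-T(\theta)]\!]\ge1/5$.

For every $\tau$, the mean over $\theta$ of $[\![T(\theta+\tau)-T(\theta)]\!]^2$ is at most $4\nu$. Thus $\{|T'|\ge1/\tau_0\}$ has measure at most $300\nu$. Theorem 2.1 gives $u\le5\sqrt{ru}\,e^{Cr\nu}$, which proves part 1.

If $r\nu\le1/1200$, then $T$ is $Cr$-Lipschitz. A point with $[\![T]\!]\ge\eta/4$ would force $\nu\ge c\eta^3/r$. So for small $c_\eta$, the continuous function $T$ stays strictly within $\eta/4$ of a single integer. ∎

**Proposition 2.5 (Decay of the characteristic function).** *Put $\chi(P)=\mathbb E\,e^{\mathrm iP(x_1)}$. For each $\varepsilon>0$ there is $B\ge1$ such that, for large $r$, every $P\in V_r$ with $\|P\|\ge e^{Br}$ satisfies $|\chi(P)|\le\varepsilon$.*

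*Proof.* Since $P$ has mean zero, the rotations $O_\tau$ of some coordinate plane give a polynomial $Q=\frac{d}{d\tau}(P\circ O_\tau)|_{\tau=0}$ with $u:=\|Q\|_\infty\ge c\|P\|$. Its degree is at most $r$. For $0\le\tau\le u^{-2/3}$,
$$
|P\circ O_\tau-P-\tau Q|\le ru^{-1/3}=o(1),\qquad \|\rho\circ O_\tau-\rho\|_{L^1}=o(1).
$$
Substitute $O_\tau x$ for $x$ in the integral defining $\chi(P)$, and average over these $\tau$. This gives
$$
|\chi(P)|\le o(1)+\int\min\Big\{1,\frac{2u^{2/3}}{|Q|}\Big\}\rho\,d\sigma\le o(1)+\rho_1\,\sigma\{|Q|\le u^{5/6}\}.
$$
By Theorem 2.1, the last term is at most $Cu^{-1/(12r)}\le Ce^{-B/12}$. ∎

## 3. Truncated MMD Model

This section replaces the MMD by a norm in finite dimensions. Define
$$
R(r)=\frac12\sum_{l=1}^r\dim H_l\,\log\frac{\lambda_l}{\lambda_r},\qquad
r(h)=\Big\lfloor\Big(\frac{(d+1)\,(d+1)!\,hb}{\log b}\Big)^{\frac1{d+1}}\Big\rfloor .
$$
By (2.1), $\log(\lambda_l/\lambda_r)=(r-l)\log r+O(r)$. Hence $R(r)\sim r^{d+1}\log r/(d+1)!$, and
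$$
R(r(h))=hb+o(b),\qquad \log(1/\lambda_{r(h)})\sim L(h). \tag{3.1}
$$

Fix $q\le m-1$ and $h_1,\dots,h_q>0$. Set
$$
r_j=r(h_j),\quad r=\max_j r_j,\quad W=V_{r_1}\times\dots\times V_{r_q},\quad D=\dim W,\quad \mathcal R=\sum_jR(r_j).
$$
Then $r^{d+1}\asymp n/\log n$ and $D\asymp r^d$. In particular, $Dr$ and $D\log n$ are $o(b)$.

Besides its Euclidean norm $\|\cdot\|$, the space $W$ carries the norm
$$
|t|^2=\sum_{j\le q}|t_j|^2,\qquad |t_j|^2=\sum_{l\le r_j}\frac{\lambda_l}{\lambda_{r_j}}\|t_{j,l}\|^2,
$$
where $t_{j,l}$ is the component of $t_j$ in $H_l$. Note that $|t|\ge\|t\|$.

For $P\in W$, put $P_j=0$ for $q<j\le m$, and $\widetilde P_j=P_j-\frac1m\sum_kP_k$ for $1\le j\le m$. If $Y$ is a real matrix with $m$ columns and rows indexed by some of the samples, define $S(Y)\in W$ by
$$
\langle S(Y),P\rangle=\sum_{i,j}Y_{ij}\widetilde P_j(x_i).
$$
For $X\in\mathcal F_1$, the right side equals $\sum_{i,j}(X_{ij}-\frac1m)P_j(x_i)$. Expand the kernel in spherical harmonics. The constant term cancels, and the signed measure in (1.1) has total variation at most $2$. Therefore
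$$
0\le M_j(X)-\frac{\lambda_{r_j}}{b^2}|S(X)_j|^2\le4\sum_{l>r_j}\lambda_l\dim H_l=e^{-(1+o(1))L(h_j)}. \tag{3.2}
$$

Let $g\in W$ be the centered Gaussian vector with $\mathbb E\,e^{\mathrm i\langle g,t\rangle}=e^{-|t|^2/2}$. Its components are independent, and $g_j$ has density at most $e^{-R(r_j)}$. For every fixed $B$, it follows that
$$
\sup_{v\in V_r}\mathbb P\big(\|g_j-v\|\le e^{Br}\big)\le e^{-R(r_j)+O(Dr)}=e^{-h_jb+o(b)}. \tag{3.3}
$$

**Proposition 3.1 (Unattainable levels).** *If $h_1+\dots+h_q>F(q)$, then w.h.p. no $X\in\mathcal F_1$ satisfies $M_j(X)\le e^{-L(h_j)}$ for all $j\le q$.*

*Proof.* Choose $0<h_j'<h_j$ with $\sum h_j'>F(q)$, and build $W$ from the $h_j'$. By (3.1) and (3.2), the stated bounds imply $|S(X)|\le1$.

Take $\varepsilon=\exp(-\sum h'_j)$ in Proposition 2.5. For a fixed $X$,
$$
\mathbb E\,e^{-|S(X)|^2/2}=\mathbb E_g\prod_{j=1}^m\chi(\widetilde g_j)^b\le\varepsilon^b+\mathbb P\big(\|\widetilde g_j\|\le e^{Br}\text{ for all }j\big).
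$$
Since $g_j=\widetilde g_j-\widetilde g_m$, (3.3) bounds the right side by $\exp(-b\sum h_j'+o(b))$. The vector $S(X)$ depends only on the first $q$ batches, which can be chosen in at most $e^{bF(q)}$ ways. Markov's inequality and a union bound finish the proof. ∎

## 4. Rounding Procedure

From now on $q=m-1$. This section is deterministic. It shows that a suitable reserve of samples allows fractional assignments to be rounded almost exactly.

### 4.1. Cycles and switches

Put $\|P\|_*=2m\max_j\|P_j\|_\infty$, so that $\|P\|\le\|P\|_*\le C\sqrt D\|P\|\le n\|P\|$. Call $a\in W$ *short* if $|\langle a,P\rangle|\le\|P\|_*$ for all $P$. A short vector has $\|a\|\le C\sqrt D$.

A *cycle matrix* $\Delta$ has entries alternating between $1$ and $-1$ along a simple cycle of the bipartite graph of samples and batches, and zeros elsewhere. As in [21, Section 3], such a cycle has at most $2m$ entries. The row sums of $\Delta$ vanish, so $S(\Delta)$ is short.

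A *switch* consists of $m$ samples $y_1,\dots,y_m$ and two assignments of them. The first sends $y_j$ to batch $j$, and the second sends it to batch $j+1$ modulo $m$. Their difference is a cycle matrix, whose vector $a$ satisfies
$$
\langle a,P\rangle=\sum_{j=1}^m(P_j-P_{j+1})(y_j). \tag{4.1}
$$
The switch is *at position* $\theta$ when the two assignments have weights $\theta$ and $1-\theta$.

Fix $\delta=1/20$. In this section $1\le\Lambda\le e^n$, and families have at most $n^2$ members.

**Definition 4.1.** A family of short vectors $a_1,\dots,a_N$ is *$\Lambda$-absorbing* if $\{P:\|P\|_*\ge\delta\}$ has a countable cover by sets $U$ of $\|\cdot\|_*$-diameter at most $\delta$ such that
$$
\sum_Uw(U)\le\frac1{10},\qquad w(U)=\sup_{P\in U}\exp\Big(-\sum_i[\![\langle a_i,P\rangle]\!]^2-\frac{\|P\|^2}{\Lambda^2}\Big).
$$

Adding arbitrary short vectors preserves this property. For a set $U$ of the cover, $U_i$ denotes a closed interval of length $\delta$ containing $\{\langle a_i,P\rangle:P\in U\}$.

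### 4.2. Rounding steps

Fourier inversion is a known route to small discrepancy [11]. The point of the next proof is that every term is compared with the main term, without estimating either one.

**Proposition 4.2 (Choice of signs).** *If $a_1,\dots,a_N$ is $\Lambda$-absorbing, there are signs $\xi_i=\pm1$ with $\|\sum\xi_ia_i\|\le Cn/\Lambda$.*

*Proof.* Let $\varphi(P)=e^{-2\|P\|^2/\Lambda^2}$. For $z\in\mathbb Z^N$, define
$$
f_z(P)=\varphi(P)\prod_i\cos\pi(\langle a_i,P\rangle-z_i)
$$
on the cell where $|\langle a_i,P\rangle-z_i|<1/2$ for all $i$, and put $f_z=0$ elsewhere. For independent uniform signs,
$$
\Big(\int\varphi\Big)\,\mathbb E\,e^{-\pi^2\Lambda^2\|\sum\xi_ia_i\|^2/8}=\int\varphi(P)\prod_i\cos\pi\langle a_i,P\rangle\,dP=\sum_z(-1)^{\sum z_i}\int f_z. \tag{4.2}
$$

We have $\cos(u+v)\cos(u-v)=\cos^2u-\sin^2v\le\cos^2u\cos^2v$. Together with the parallelogram law, this yields
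$$
f_z(P)f_z(Q)\le f_z\Big(\frac{P+Q}2\Big)^2f_0\Big(\frac{P-Q}2\Big)^2 .
$$
Theorem 2.2, applied to $f_z(\cdot)$, $f_z(-\,\cdot)$ and $(\sup f_z)f_0$, gives
$$
\int f_z\le(\sup f_z)\int f_0. \tag{4.3}
$$

Cells with $z\ne0$ lie in $\{\|P\|_*>1/2\}$. For $|v|<1/2$ we have $\cos\pi v\le e^{-v^2}\sqrt{\cos\pi v}$. Hence, for each $U$,
$$
\sum_z\sup_Uf_z\le w(U)\prod_i\ \sum_{k\in\mathbb Z}\ \sup_{v\in U_i,\ |v-k|<1/2}\sqrt{\cos\pi(v-k)},
$$
where an empty supremum is zero. Each inner sum has at most two terms. If it has two, then $U_i$ contains a half-integer and both terms are at most $\sqrt{\pi\delta}<1/2$. So each inner sum is at most $1$, and $\sum_{z\ne0}\sup f_z\le1/10$.

By (4.3), the right side of (4.2) is at least $\frac9{10}\int f_0$. On the ball $\|P\|\le n^{-3}$ we have $f_0\ge\varphi/2$. The expectation in (4.2) is therefore at least $(n\Lambda)^{-CD}$. Some signs then satisfy $\Lambda^2\|\sum\xi_ia_i\|^2\le CD\log(n\Lambda)\le Cn^2$. ∎

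The second step uses the discrete Gaussian method of Banaszczyk [1] and Micciancio and Regev [14].

**Proposition 4.3 (Choice of integers).** *If $a_1,\dots,a_N$ is $\Lambda$-absorbing, then for each $y\in\mathbb R^N$ there is $z\in\mathbb Z^N$ with $\|z-y\|_\infty\le\log^2n$ and $\|\sum(z_i-y_i)a_i\|\le n/\Lambda$.*

*Proof.* Put $s=\log n$ and $\Gamma(u)=\|u\|^2/s^2+\Lambda^2\|\sum u_ia_i\|^2$. The inverse quadratic form is
$$
\Gamma^*(k)=\min_{P\in W}\Big\{s^2\sum_i(k_i-\langle a_i,P\rangle)^2+\frac{\|P\|^2}{\Lambda^2}\Big\}.
$$
We bound $\sum_{k\in\mathbb Z^N\setminus\{0\}}e^{-\pi\Gamma^*(k)}$ according to the location of the minimizer $P$.

If $\|P\|_*<\delta$, then $|k_i-\langle a_i,P\rangle|\ge|k_i|/2$. These $k$ contribute at most $(\sum_{j\in\mathbb Z}e^{-\pi s^2j^2/4})^N-1=o(1)$. The $k$ with minimizer in $U$ contribute at most
$$
w(U)\prod_i\sum_{j\in\mathbb Z}e^{-s^2\operatorname{dist}(j,U_i)^2}\le w(U)(1+n^{-3})^N,
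$$
because at most one integer lies within $2/5$ of $U_i$. The total is below $1/2$.

By Poisson summation, the maximum and minimum over $y$ of $\sum_ze^{-\pi\Gamma(z-y)}$ differ by a factor of at most $3$. Choose $z$ with probability proportional to $e^{-\pi\Gamma(z-y)}$. Completing the square gives $\mathbb E\,e^{2\pi\langle v,z-y\rangle}\le3e^{\pi\Gamma^*(v)}$ for every $v$. Thus
$$
\mathbb P\big(|\langle v,z-y\rangle|>s\sqrt{\Gamma^*(v)}\big)\le6e^{-\pi s^2}.
$$
Coordinate vectors have $\Gamma^*\le s^2$. The vectors $(\langle a_i,e\rangle)_i$, with $e$ in an orthonormal basis of $W$, have $\Gamma^*\le\Lambda^{-2}$. A union bound over these $N+D$ vectors proves the claim, since $s\sqrt D\le n$. ∎

We combine the two steps with the bitwise rounding of Lovász, Spencer and Vesztergombi [12]. Let $J=\lceil3\log_2\log n\rceil$. A matrix is *balanced* if it is nonnegative, its row sums are $1$, and its column sums are equal integers. An *assignment* is a balanced binary matrix.

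**Proposition 4.4 (Rounding of assignments).** *Let $\mathcal G_0,\dots,\mathcal G_J$ be $\Lambda$-absorbing groups of switches, all on distinct samples. Let $Y$ be a balanced matrix on these samples and on some further free samples. Assume that:*

- *the switches of $\mathcal G_0$ are at position $1/2$;*
- *for $j\ge1$, the switches of $\mathcal G_j$ are at position $2^{-j}$;*
- *the free rows have entries at least $1/(2m)$.*

*Then some assignment $X$ of the same samples satisfies $\|S(X)-S(Y)\|\le Cn/\Lambda$.*

*Proof.* The free block is balanced. Write it as an assignment plus a linear combination of the cycle matrices on adjacent $2\times2$ submatrices. These span the matrices with zero row and column sums, and each entry lies in at most four of them.

Apply Proposition 4.3 to their vectors together with those of $\mathcal G_0$. Take for $y$ the coefficients and switch positions multiplied by $2^J$, and replace them by $2^{-J}z$. Entries change by at most $4/\log n$, so the matrix stays balanced. All entries now lie in $2^{-J}\mathbb Z$, and $S$ has changed by at most $n/\Lambda$.

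Proceed through $j=J,\dots,1$, with all entries in $2^{-j}\mathbb Z$ at the start of step $j$. The odd multiples of $2^{-j}$ form a bipartite graph with even degrees, since all row and column sums are integers. The switches of $\mathcal G_j$ have not yet been moved, so their cycles belong to this graph. Split its remaining edges into simple cycles.

The vectors of all these cycles form a $\Lambda$-absorbing family. Add $2^{-j}$ times their cycle matrices, with the signs from Proposition 4.2. The matrix stays balanced, its entries now lie in $2^{-j+1}\mathbb Z$, and $S$ changes by at most $2^{-j}Cn/\Lambda$. After step $1$ the matrix is binary. ∎

## 5. Theoretical Analysis

We first show that $O(r^{d+1})=O(n/\log n)$ random switches are absorbing. We then treat the other samples by a second moment estimate and join the two parts.

### 5.1. Random switches

Let $a$ be the vector of a switch on independent samples, and put $\mathcal E(P)=\mathbb E[\![\langle a,P\rangle]\!]^2$. The terms of (4.1) are independent and their means add up to zero. Since $P_m=0$ and $\rho_0\le\rho\le\rho_1$,
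$$
c\|P\|^2\le\mathbb E\langle a,P\rangle^2\le C\|P\|^2. \tag{5.1}
$$

**Proposition 5.1 (Covering estimate).** *There is $u_0=cr^{-d}$ such that $\|P\|_*\ge\delta$ implies $\mathcal E(P)\ge u_0$. For fixed $B\ge1$ and all $u\ge u_0$, the set*
$$
\{P:\|P\|_*\le e^{2Br},\ \mathcal E(P)\le u\}
$$
*is covered by $\exp(Cr^{d+1}u)$ sets of $\|\cdot\|_*$-diameter at most $\delta$. Here $C$ depends on $B$.*

*Proof.* Suppose that $\mathcal E(P)\le u$, and let $Q$ be one of the differences $P_j-P_{j+1}$. Conditioning on the other points in (4.1) gives a number $\alpha$ with $\int[\![Q-\alpha]\!]^2d\sigma\le u/\rho_0$. Each difference has mean zero, so $\|P\|_*$ is at most $2m^2$ times their largest oscillation. Put $\eta=\delta/(8m^2)$.

Choose $K\le Cr^{d-1}$ great circles through a pole. Mark $\lceil Cr\rceil$ equally spaced points on each, including the pole, so that the marked points form a $1/(2r)$-net of $\mathbb S^d$. By Bernstein's inequality, the maximum modulus of a polynomial of degree at most $r$ is at most twice its maximum modulus on any rotated copy of this net.

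Let $\nu_\ell$ be the mean of $[\![Q-\alpha]\!]^2$ on circle $\ell$. Averaging over rotations, we find a rotation of the configuration with
$$
\sum_\ell\nu_\ell\le Ku/\rho_0. \tag{5.2}
$$
If $u<cr^{-d}$ with $c$ small, then $r\nu_\ell\le c_\eta$ on every circle. By Proposition 2.4, $Q$ differs from its value at the pole by less than $\eta/2$ on the net. Its oscillation is then at most $2\eta$, and $\|P\|_*\le\delta/2$. This proves the first claim.

For the second claim, fix an $e^{-(2B+1)r}$-dense set of $e^{Cr}$ rotations. Since $Q$ is $re^{2Br}$-Lipschitz and $u\ge u_0$, one of them gives $\sum\nu_\ell\le CKu$. Encode $Q$ by this rotation and by the integers nearest to $(Q(x)-Q(\text{pole}))/\eta$ at the marked points $x$. The difference of two polynomials with the same code has oscillation at most $4\eta$.

To count the codes, put $s_\ell=\lfloor r\nu_\ell/c_\eta\rfloor$, so that $\sum s_\ell\le Cr^du$. If $s_\ell=0$, the code vanishes on circle $\ell$. If $s_\ell\ge1$, consecutive entries on that circle differ by at most $e^{Cs_\ell}$. This follows from Proposition 2.4 when $\nu_\ell\le1/1200$, and from $\|Q\|_\infty\le e^{2Br}$ otherwise. Circle $\ell$ thus allows at most $e^{Crs_\ell}$ codes.

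There are at most $(K+1)^{Cr^du}$ vectors $(s_\ell)$. The number of codes is therefore at most $\exp(Cr^{d+1}u)$. Encoding all $m-1$ differences with $j<m$ gives the cover. ∎

**Proposition 5.2 (Random switches are absorbing).** *For each $B\ge1$ there is $C_B\ge1$ with the following property. If $N=\lceil C_Br^{d+1}\rceil$, then $2N$ switches on distinct samples are $e^{Br}$-absorbing with probability at least $1-e^{-cr}$.*

*Proof.* Put $\Lambda=e^{Br}$. First consider $\{\|P\|_*>\Lambda^2\}$, and cut it along a grid of cubes of side $\delta/n^2$. On this set $\|P\|\ge\Lambda^2/n$. For $\varrho\ge\Lambda^2/n$, at most $(n\varrho)^{CD}$ cubes meet $\{\varrho\le\|P\|\le2\varrho\}$, and on this shell $\|P\|^2/\Lambda^2\ge\varrho/n$. Summing over dyadic $\varrho$, these pieces contribute $o(1)$ to $\sum w(U)$.

The rest of $\{\|P\|_*\ge\delta\}$ is the union, over $u=2^ku_0$ with $k\ge0$, of the compact sets
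$$
\{\delta\le\|P\|_*\le\Lambda^2,\ u\le\mathcal E(P)\le2u\}.
$$
By Proposition 5.1, each is a union of $\exp(Cr^{d+1}u)$ compact sets $U$ of diameter at most $\delta$.

Let $\mathcal E_1(P)$ and $\mathcal E_2(P)$ be the averages of $[\![\langle a_i,P\rangle]\!]^2$ over the two halves of the switches. Their square roots are even and subadditive. By (5.1) and Theorem 2.3, with probability at least $1-e^{-cr}$,
$$
\mathcal E_2(P)\le4\mathcal E_1(P)\qquad\text{whenever }\|P\|_*\le\delta. \tag{5.3}
$$
Indeed, for such $P$ we have $[\![\langle a_i,P\rangle]\!]=|\langle a_i,P\rangle|$.

Let $Q_U$ be a measurably chosen minimizer of $\mathcal E_1$ on $U$. It is independent of the second half. By Chernoff's bound, $\mathcal E_2(Q_U)\ge u/2$ except with probability $e^{-Nu/8}$. When this and (5.3) hold, every $P\in U$ satisfies
$$
\sqrt{u/2}\le\sqrt{\mathcal E_2(P)}+2\sqrt{\mathcal E_1(P-Q_U)}\le\sqrt{\mathcal E_2(P)}+4\sqrt{\mathcal E_1(P)}.
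$$
Hence $\mathcal E_1(P)+\mathcal E_2(P)\ge u/34$, and $w(U)\le e^{-Nu/34}$.

For large $C_B$, the sum over $u$ of $\exp(Cr^{d+1}u-Nu/34)$ is at most $e^{-cr}$, because $r^{d+1}u_0\ge cr$. This sum bounds both the remaining failure probability and the total weight of these sets. ∎

Given $B$, we now form the *reserve*. It consists of $J+1$ groups of $2N$ switches, as in Proposition 5.2, and $mN$ free samples. Its size is $O(r^{d+1}\log\log n)=o(n)$. The other samples form the *bulk*, of size $mb_0$ with $b_0=b-o(b)$.

**Proposition 5.3 (Range of the reserve).** *W.h.p. there is a symmetric convex set $Z\subset W$, depending only on the reserve, with the following properties.*

1. *$Z$ contains the Euclidean unit ball and lies in the ball of radius $n^2$.*
2. *For each $t\in3Z$, some assignment $X'$ of the reserve has $\|S(X')+t\|\le Cne^{-Br}$.*
3. *At least half of the assignments $X$ of the bulk have $S(X)\in Z$.*

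*Proof.* Arrange the free samples into $N$ switches, with cycle matrices $\Delta_i$ and vectors $a_i$. W.h.p. $G=\sum a_ia_i^\top\succeq cNI$. Define
$$
y_i(t)=\langle G^{-1}a_i,t\rangle,\qquad Z=\{t:|y_i(t)|\le1/(8m)\text{ for all }i\}.
$$
Then $t=\sum y_i(t)a_i$ and $\|G^{-1}a_i\|\le C\sqrt D/N$, which give part 1.

Condition on the free samples, and let $Y$ be a fixed balanced matrix on other samples. The variable $y_i(S(Y))$ is a sum of independent terms, each bounded by $CD/N\le C/r$. Its variance is at most $CnD/N^2\le C(\log r)/r$. Its mean is zero, since the column sums are equal and $\sum_j\widetilde P_j=0$. Bernstein's concentration inequality gives
$$
\mathbb P(S(Y)\notin Z)\le2Ne^{-cr/\log r}=o(1). \tag{5.4}
$$
Part 3 follows from Markov's inequality.

Let $Y_0$ have the switch positions required in Proposition 4.4 and the entry $1/m$ throughout the free rows. The free rows contribute zero to $S(Y_0)$, so w.h.p. $S(Y_0)\in Z$ by (5.4). For $t\in3Z$, put
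$$
Y=Y_0-\sum_iy_i\big(t+S(Y_0)\big)\Delta_i .
$$
This matrix is balanced, its free entries are at least $1/(2m)$, and $S(Y)=-t$. W.h.p. all $J+1$ groups are absorbing, so Proposition 4.4 gives part 2. ∎

### 5.2. High frequencies of the bulk

Average over all assignments $X$ of the bulk, and define
$$
p(t)=\operatorname*{avg}_Xe^{-|S(X)-t|^2/2}=\mathbb E_g\operatorname*{avg}_Xe^{\mathrm i\langle g,S(X)-t\rangle}.
$$
For a cutoff $\Lambda_1$, write $p=p_{\rm lo}+p_{\rm hi}$ by restricting the expectation to $\|g\|\le\Lambda_1$ and to $\|g\|>\Lambda_1$. Both parts are real and bounded by $1$.

**Proposition 5.4 (Second moment estimate).** *Assume (1.2). There are $\gamma>0$ and $B_1\ge1$ such that, for $\Lambda_1=e^{B_1r}$ and any $b_0=b-o(b)$,*
$$
\sup_t\ \mathbb E\,p_{\rm hi}(t)^2\le e^{-2\mathcal R-\gamma b}.
$$

*Proof.* Choose $\gamma$ so that every inequality in (1.2) holds with a margin of $3\gamma$. For two assignments, put $n_{jk}=(X^\top X')_{jk}$. If $g'$ is an independent copy of $g$, then
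$$
\mathbb E\,p_{\rm hi}(t)^2\le\operatorname*{avg}_{X,X'}\ \mathbb E_{g,g'}\Big[\mathbf 1_{\|g\|>\Lambda_1}\prod_{j,k}|\chi(\widetilde g_j-\widetilde g'_k)|^{n_{jk}}\Big]. \tag{5.5}
$$

Fix a small $\zeta<m^{-2}$. Join batch $j$ of $X$ to batch $k$ of $X'$ when $n_{jk}\ge\zeta b_0$. Fewer than $b_0$ samples belong to unjoined pairs. Hence each component of this graph has equally many batches of $X$ and of $X'$. Suppose there are $s+1$ components, with $m_0,\dots,m_s$ batches on each side.

We first count pairs. Given $X$ and the graph, $X'$ keeps all but $m^2\zeta b_0$ samples within their components. This leaves at most $e^{\omega(\zeta)b}\prod_im_i^{m_ib_0}$ choices, where $\omega(\zeta)\to0$ as $\zeta\to0$. Convexity gives $\sum m_i\log m_i\le(m-s)\log(m-s)$. There are $e^{bm\log m-o(b)}$ assignments in all. So, for small $\zeta$, the proportion of pairs with this graph is at most
$$
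e^{-bF(s)+\gamma b}. \tag{5.6}
$$

Next choose $\varepsilon$ so small that $\varepsilon^{\zeta b_0}\le e^{-2\mathcal R-2\gamma b}$. Take $B$ from Proposition 2.5, and set $B_1=B+1$. If some edge has $\|\widetilde g_j-\widetilde g'_k\|>e^{Br}$, the product in (5.5) is at most $e^{-2\mathcal R-2\gamma b}$. It remains to bound the probability that no edge has this property.

Consider the scalar equations $\widetilde u_j=\widetilde u'_k$ on the edges, for $u,u'\in\mathbb R^{m-1}$. In a solution, $\widetilde u$ and $\widetilde u'$ are constant on components and have sum zero. The solution space therefore has dimension $s$, and $u$ determines $u'$. So it is parametrized by coordinates $(u_j)_{j\in I}$ with $|I|=s$.

There are finitely many graphs. On the event in question, every $g_j$ with $j\notin I$, and every $g_j'$, thus lies within $Ce^{Br}$ of a fixed linear combination of $(g_j)_{j\in I}$.

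If $s=0$, this gives $\|g\|\le\Lambda_1$, and the contribution to (5.5) is zero. If $s\ge1$, condition on $(g_j)_{j\in I}$ and apply (3.3). The probability is at most
$$
\exp\Big(-2\mathcal R+b\sum_{j\in I}h_j+o(b)\Big)\le e^{-2\mathcal R+bF(s)-3\gamma b+o(b)}.
$$
Multiplying by (5.6) and summing over the graphs completes the proof. ∎

### 5.3. The attainable region

**Theorem 5.5 (Attainable batch discrepancies).** *Let $h_1,\dots,h_{m-1}>0$.*

1. *If (1.2) holds, then w.h.p. some $X\in\mathcal F_1$ satisfies $M_j(X)\le e^{-L(h_j)}$ for all $j<m$.*
2. *If $\sum_{j\in I}h_j>F(|I|)$ for some $I\subset\{1,\dots,m-1\}$, then w.h.p. no $X\in\mathcal F_1$ satisfies these bounds for all $j\in I$.*

*Proof.* Part 2 is Proposition 3.1 after relabeling the batches.

For part 1, take $\gamma$ and $\Lambda_1=e^{B_1r}$ from Proposition 5.4, and form the reserve with $B=2B_1$. Let $\mathcal T$ be the set of all vectors $-S(X')$, where $X'$ is an assignment of the reserve.

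The sets $\mathcal T$ and $Z$ are independent of the bulk. Moreover, $|\mathcal T|\le e^{o(b)}$ and $\operatorname{vol}(2Z)\le n^{CD}=e^{o(b)}$. By Proposition 5.4 and Markov's inequality, w.h.p.
$$
\max_{t\in\mathcal T}|p_{\rm hi}(t)|\le e^{-\mathcal R-\gamma b/4},\qquad\int_{2Z}|p_{\rm hi}|\le e^{-\mathcal R-\gamma b/4}. \tag{5.7}
$$
We work on this event and on that of Proposition 5.3.

*Step 1: a point where $p_{\rm lo}$ is large.* The ellipsoid $\{|t|\le1\}$ lies in $Z$ and has volume $e^{-\mathcal R-o(b)}$. At least half of the vectors $S(X)$ lie in $Z$, so $\int_{2Z}p\ge e^{-\mathcal R-o(b)}$. By (5.7), there is $t_0\in2Z$ with
$$
p_{\rm lo}(t_0)\ge e^{-\mathcal R-o(b)}.
$$

*Step 2: moving that point into $\mathcal T$.* Use orthonormal coordinates on $W$, write $\operatorname{sinc}v=(\sin v)/v$, and put
$$
f(t)=p_{\rm lo}(t)\prod_{k=1}^D\operatorname{sinc}\big(2n(t-t_0)_k\big)^{n^2}.
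$$
If $\|t-t_0\|\ge1$, then $|f(t)|\le2^{-n^2}<f(t_0)$. Hence $|f|$ attains its global maximum at a point $t_1\in3Z$.

The spectrum of $f$ lies in the ball of radius $\Lambda_1+2n^3\sqrt D\le2\Lambda_1$. By Bernstein's inequality along lines, $f$ is Lipschitz with constant $2\Lambda_1|f(t_1)|$. Proposition 5.3 supplies $t=-S(X')\in\mathcal T$ with
$$
\|t-t_1\|\le Cn\Lambda_1^{-2}\le1/(4\Lambda_1).
$$
Therefore $|p_{\rm lo}(t)|\ge|f(t)|\ge f(t_0)/2$.

*Step 3: extracting the assignment.* Since $p\ge0$, (5.7) now gives $p(t)\ge e^{-\mathcal R-o(b)}$. Some assignment $X$ of the bulk thus satisfies
$$
|S(X)+S(X')|^2\le2\mathcal R+o(b)\le Cb.
$$
Together, $X$ and $X'$ form a matrix in $\mathcal F_1$. By (3.1) and (3.2), it has $M_j\le e^{-(1+o(1))L(h_j)}$ for all $j<m$. Condition (1.2) is open, so applying this to slightly larger levels removes the $o(1)$. ∎

### 5.4. Joint and sequential selection

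We write $\Theta\approx e^{-L(h)}$ if $\log(1/\Theta)/L(h)\to1$ in probability. Below, $o(1)$ tends to zero in probability.

**Corollary 5.6 (Optimal value).** *Problem (1.1) satisfies*
$$
\mathrm{OPT}\approx\exp\Big(-L\Big(\frac{m\log m}{m-1}\Big)\Big).
$$

*Proof.* Since $F(q)/q$ decreases, equal levels $h$ satisfy (1.2) exactly when $h<F(m-1)/(m-1)$. Also $M_m\le m^2\max_{j<m}M_j$. The objective is therefore within a constant factor of $\max_{j<m}M_j$, and Theorem 5.5 applies. ∎

The squared MMD between the first batch and its complement is $(\frac m{m-1})^2M_1$. Thus the first step of the sequential rule of [2], solved exactly, minimizes $M_1$.

**Corollary 5.7 (Cost of taking the best batch first).** *Let $m\ge3$, and put $h_j^*=F(j)-F(j-1)$.*

1. *The best single batch satisfies $\min_XM_1(X)\approx e^{-L(h_1^*)}$.*
2. *Every partition containing a best single batch has objective value at least*
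$$
\exp\Big(-(1+o(1))\,L\Big(\frac{(m-1)\log(m-1)}{m-2}\Big)\Big).
$$
*This exceeds $\mathrm{OPT}$ by a factor of at least $\exp\big(c\,b^{1/(d+1)}(\log b)^{d/(d+1)}\big)$, w.h.p.*
3. *There are partitions with $M_j\approx e^{-L(h_j^*)}$ for all $j<m$. Every partition that attains these levels for $j\le m-2$ has objective value at least $e^{-(1+o(1))L(\log4)}$.*

*Proof.* The levels $h_j^*$ are positive and decreasing, and their partial sums are $F(j)$. Hence $(1-\varepsilon)h^*$ satisfies (1.2) for each $\varepsilon\in(0,1)$. Letting $\varepsilon\to0$ slowly gives partitions with $M_j\le e^{-(1+o(1))L(h^*_j)}$ for all $j<m$. Part 2 of Theorem 5.5, with $I=\{1,\dots,j\}$, gives the matching lower bounds. This proves part 1 and the first claim of part 3.

Now suppose that the first $q\le m-2$ batches attain $h_1^*,\dots,h_q^*$. By part 2 of Theorem 5.5, batches $q+1,\dots,m-1$ cannot all reach a fixed level above
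$$
\frac{F(m-1)-F(q)}{m-1-q}=\frac{(m-q)\log(m-q)}{m-q-1}.
$$
Take $q=1$ for part 2 and $q=m-2$ for part 3. The comparison with $\mathrm{OPT}$ holds because $x\log x/(x-1)$ is strictly increasing. ∎

For example, let $m=3$. The best single batch has level $\log(27/4)=1.909\ldots$, and the best partition has level $\frac32\log3=1.647\ldots$. A partition that starts with the best batch has level at most $\log4=1.386\ldots$.

## 6. Conclusions

For Gaussian MMD and random data on a sphere, the simultaneously attainable batch discrepancies are described by the polymatroid with rank function $F$. The joint model (1.1) attains the largest point of this region with equal coordinates. Giving the batches strict priority, one after another, leads to a vertex. There the last two batches have level $\log4$ for every $m$, whereas the joint level $m\log m/(m-1)$ is unbounded in $m$. In this setting, the advantage of joint selection is thus a property of the two models and persists when both are solved exactly.

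Three questions remain open. Our results keep $m$ fixed, and the case where $m$ grows as a power of $b$ needs another argument. For the exact sequential rule we analyzed only the first step. We expect its later steps to reach the vertex in Corollary 5.7(3), but have not proved this. Finally, the attainability proof gives no efficient algorithm, and it does not say how close the ADMM of [21] comes to the optimal value.
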